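\documentclass[11pt,a4paper]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}

\title{Dividing the low spectrum of a graph among induced subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a partition theorem for Laplacian spectra that is additive in both the index and the size of the eigenvalues. There is an absolute constant $C$ with the following property, for all positive integers $a_i$ and positive reals $t_i$. If a finite weighted graph has at most $a_1+\dots+a_k$ eigenvalues below $C(t_1+\dots+t_k)$, then its vertices can be divided into $k$ parts so that the $i$-th induced subgraph has at most $a_i$ eigenvalues below $t_i$. Parts may be empty, and they keep their original vertex masses. For every choice of the parameters, the statement is false with $C<1$. Thus Neumann bracketing can be reversed at every index, with a loss that is linear in the number of parts and independent of the index. The proof combines a convex relaxation, which splits positive semidefinite Schr\"odinger operators with no loss, and a descent algorithm for a segregation energy.
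\end{abstract}

\section{Introduction}\label{sec:intro}
Given a finite graph with non-negative edge weights and positive vertex masses, we ask what can be guaranteed about the spectra of the pieces when the vertex set $V$ is cut into $k$ parts. Osting, White and Oudet \cite{OWO14} judge a partition by the Dirichlet eigenvalues of its parts, which measure how hard it is to leave a part. They close by asking for a tractable relaxation and an analysis of the Neumann analogue. The Neumann eigenvalues $0=\mu_1(S)\le\mu_2(S)\le\cdots$ of a part $S$ are the Laplacian eigenvalues of the subgraph it induces; see \S\ref{sec:model}. They measure how hard it is to move within the part: if $\mu_{a+1}(S)$ is large, then $S$ has at most $a$ slow modes.

No Neumann objective is fixed in \cite{OWO14}. We take ours from \emph{Neumann bracketing}, the classical way to bound eigenvalues from below. Deleting edges can only lower the spectrum, so every partition $V=\amalg_{i=1}^kV_i$ and all positive integers $a_i$ satisfy
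\begin{equation}\label{eq:bracket}
\min_i\ \mu_{a_i+1}(V_i)\ \le\ \mu_{a_1+\dots+a_k+1}(V).
\end{equation}
A careless cut creates new slow modes along its boundary, and then the two sides are far apart. The question is whether some cut avoids this while giving each part only its prescribed share of the old modes.

In this paper we show that such a cut always exists. Allowing empty parts, every graph satisfies
\begin{equation}\label{eq:converse}
\max_{V=\amalg_{i=1}^kV_i}\ \min_i\ \mu_{a_i+1}(V_i)\ \ge\ \frac{1}{Ck}\,\mu_{a_1+\dots+a_k+1}(V),
\end{equation}
where $C$ is an absolute constant. The order $1/k$ is optimal for every choice of the $a_i$. No gap in the spectrum is assumed, the indices add up exactly, and the loss does not depend on them. For example, for all $a,b\ge1$ there is a set $S$ with
\[
\min\{\mu_{a+1}(S),\ \mu_{b+1}(V\setminus S)\}\ \ge\ \frac1{2C}\,\mu_{a+b+1}(V).
\]
Theorem \ref{thm:main} also lets each part have its own threshold.

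The closest earlier results concern the case $a_1=\dots=a_k=1$, which is the problem of partitioning into expanders \cite{Tan11,OT14,SZZ26}. That case, even in sharp form, does not give \eqref{eq:converse} by grouping: cutting the graph into $N=\sum_ia_i$ expanders and merging them into $k$ parts guarantees only a factor $1/N$.

The proof has two stages. A descent algorithm first finds disjoint \emph{cores} that carry the slow modes. Each core either has a single slow mode or has far fewer than it is entitled to, and this lets us pack the cores into the prescribed budgets exactly. The remaining vertices are then distributed by solving a convex quadratic program and assigning each vertex the label with the largest score. This second stage rests on an exact theorem about Schr\"odinger operators, which also gives the best constant for the semi-supervised version of the problem.

\paragraph{Outline.}
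In \S\ref{sec:model} we define the model, state the main theorem and review related work. In \S\ref{sec:rel} we give the relaxation and its rounding. In \S\ref{sec:cores} we construct the cores and prove the main theorem. In \S\ref{sec:ex} we prove sharpness and treat graphs with a spectral gap. Open questions are collected in \S\ref{sec:disc}.

\section{The Neumann partitioning model}\label{sec:model}
Let $V$ have $n$ vertices with masses $m_x>0$, and let $w_{xy}=w_{yx}\ge0$ be edge weights with $w_{xx}=0$. Write $d_x=\sum_yw_{xy}$, $m(S)=\sum_{x\in S}m_x$ and $m_{\min}=\min_xm_x$. The choices $m=1$ and $m=d$ give the combinatorial and the normalized Laplacian. For $S\subset V$ put
\[
\E_S(f)=\sum_{\{x,y\}\subset S}w_{xy}(f_x-f_y)^2,\qquad
(L_Sf)_x=\sum_{y\in S}w_{xy}(f_x-f_y),\qquad
\|f\|_S^2=\sum_{x\in S}m_xf_x^2 .
\]
The \emph{Neumann eigenvalues} $\mu_1(S)\le\dots\le\mu_{|S|}(S)$ are the eigenvalues of $\E_S$ relative to $\|\cdot\|_S^2$. We set $\mu_j(S)=\infty$ for $j>|S|$, and we let $\N_S(t)$ be the number of Neumann eigenvalues less than $t$. By the min-max principle, $\N_S(t)\le a$ if and only if $\E_S(f)\ge t\|f\|_S^2$ on a subspace of codimension at most $a$. The \emph{Dirichlet eigenvalue} $\lambda(S)$ is the minimum of $\E_V(f)/\|f\|_V^2$ over nonzero $f$ vanishing off $S$, with $\lambda(\emptyset)=\infty$.

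\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $a_1,\dots,a_k$ be positive integers with sum $N$, and let $t_1,\dots,t_k$ be positive reals with sum $T$. If $\mu_{N+1}(V)\ge CT$, then there is a partition $V=\amalg_{i=1}^kV_i$, with empty parts allowed, such that
\begin{equation}\label{eq:goal}
\mu_{a_i+1}(V_i)\ge t_i\qquad\text{for } i=1,\dots,k .
\end{equation}
Moreover, every nonempty part satisfies $\lambda(V_i)<CT$.
\end{theorem}

Taking equal $t_i$ gives \eqref{eq:converse}. The proof yields $C=10^{34}$; we have chosen the constants to be easy to check. Up to the value of $C$, the hypothesis is the right one for all parameters.

\begin{prop}\label{prop:sharp}
For all $a_i$ and $t_i$ as above and every $\theta\in(0,1)$, there is a weighted graph with unit masses and $\mu_{N+1}(V)\ge\theta T$ in which no partition satisfies \eqref{eq:goal}.
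\end{prop}

The model touches several other problems.

\paragraph{Spectral minimal partitions.}
The Dirichlet model of \cite{OWO14} comes from a geometric problem studied in \cite{CL07}. Partitions with Neumann-type energies have been developed for metric graphs in \cite{KKLM21} and for combinatorial graphs in \cite{HKMP26}, where our $\mu_2(S)$ is called the boundaryless energy. On the Dirichlet side, Lee, Oveis Gharan and Trevisan \cite{LOT14} found $k$ disjoint sets with $\lambda(S)\le O(k^6)\mu_k(V)$ when $m=d$. The resulting higher-order Cheeger inequality was recently made sharp by Li \cite{Li26}. There a loss that grows with the index of the eigenvalue is unavoidable.

\paragraph{Partitioning into expanders.}
Let $m=d$ and $\mu=\mu_{k+1}(V)$. Improving on Tanaka \cite{Tan11}, Oveis Gharan and Trevisan \cite{OT14} found at most $k$ parts with inner conductance $\Omega(\mu/k^2)$ and with a bound on their outer conductance. Through Cheeger's inequality, this gives $\mu_2(V_i)=\Omega(\mu^2/k^4)$. They obtain inner conductance $\Omega(\mu/k)$ under a strong gap assumption. Their algorithm achieves inner conductance $\Omega(\mu^2/k^4)$, and Sun, Zhang and Zhou \cite{SZZ26} reach the same guarantee much faster. The special case $a_i=1$ of Theorem \ref{thm:main} gives $\mu_2(V_i)=\Omega(\mu/k)$, and hence inner conductance $\Omega(\mu/k)$, with no gap assumption. Our plan of building cores first and attaching the other vertices afterwards is that of \cite{OT14}; compare also the trimming of \cite{SW19}.

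\paragraph{Threshold rank and coarse spaces.}
The count $\N_S(t)$ is often called a threshold rank. Arora, Barak and Steurer \cite{ABS15} cut few edges to obtain parts whose threshold rank is a small power of $n$. The number of parts is not prescribed there. In domain decomposition, local eigenvalue counts of this kind give the dimension that each subdomain contributes to a spectral coarse space \cite{SDH14}.

\paragraph{Additive partition theorems.}
Lov\'asz \cite{Lov66} showed that a graph of maximum degree at most $s+t+1$ splits into parts of maximum degrees at most $s$ and $t$. Stiebitz \cite{Sti96} proved the counterpart for minimum degree. Theorems \ref{thm:main} and \ref{thm:split} are spectral statements of the same form.

\section{Relaxation and a rounding rule}\label{sec:rel}
In this section we treat the case in which no slow modes are allowed. Here the potentials can be arbitrary and no constant is lost. We identify a function $q\colon V\to\R$ with a diagonal matrix, so $L_S+q\succeq0$ means that $\E_S(f)+\sum_{x\in S}q(x)f_x^2\ge0$ for all $f$.

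\begin{theorem}\label{thm:split}
Let $q_1,\dots,q_k\colon V\to\R$ satisfy $L_V+q_1+\dots+q_k\succeq0$. Then there is a partition $V=\amalg_{i=1}^kV_i$, with empty parts allowed, such that $L_{V_i}+q_i\succeq0$ for every $i$.
\end{theorem}

We use the classical ground state identity \cite{KLW21}, which can be checked one edge at a time:
\begin{equation}\label{eq:gs}
\E_S(\varphi f)=\sum_{\{x,y\}\subset S}w_{xy}\varphi_x\varphi_y(f_x-f_y)^2+\sum_{x\in S}\varphi_x(L_S\varphi)_xf_x^2 .
\end{equation}
If $\varphi>0$, replacing $f$ by $f/\varphi$ gives
\begin{equation}\label{eq:hardy}
\E_S(f)\ge\sum_{x\in S}\frac{(L_S\varphi)_x}{\varphi_x}\,f_x^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:split}]
The Perron--Frobenius theorem, applied on each connected component, gives $\varphi>0$ with $(L_V+\sum_iq_i)\varphi\ge0$. We relax the problem by letting the labels share each edge. Give the edge $\{x,y\}$ shares $\theta^i_{xy}=\theta^i_{yx}\ge0$ with $\sum_i\theta^i_{xy}=1$, and define the scores
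\[
e^i_x=q_i(x)\varphi_x+\sum_y\theta^i_{xy}w_{xy}(\varphi_x-\varphi_y).
\]
For any shares, $\sum_ie^i_x\ge0$ at every vertex. Choose the shares by solving the convex quadratic program
\begin{equation}\label{eq:qp}
\min_\theta\ J(\theta),\qquad J(\theta)=\sum_{i=1}^k\sum_{x\in V}(e^i_x)^2 .
\end{equation}
Put $x$ in $V_i$ if $i$ is the smallest index maximizing $e^i_x$. Then $e^i_x\ge0$ on $V_i$.

We claim that $\theta^i_{xy}=0$ whenever $x\in V_i$, $y\notin V_i$, $w_{xy}>0$ and $\varphi_x>\varphi_y$. Let $y\in V_j$. Then $e^i_x\ge e^j_x$ and $e^j_y\ge e^i_y$. These cannot both be equalities, since the rule for ties would give both $i<j$ and $j<i$. So $e^i_x-e^i_y>e^j_x-e^j_y$. Since
\[
\frac{\partial J}{\partial\theta^i_{xy}}=2w_{xy}(\varphi_x-\varphi_y)(e^i_x-e^i_y),
\]
moving a little of this edge from label $i$ to label $j$ would decrease $J$. This proves the claim.

By the claim, for $x\in V_i$ every term of $e^i_x$ with $y\notin V_i$ is non-positive. Hence
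\[
q_i(x)\varphi_x+\sum_{y\in V_i}\theta^i_{xy}w_{xy}(\varphi_x-\varphi_y)\ \ge\ e^i_x\ \ge\ 0 .
\]
Apply \eqref{eq:hardy} on $V_i$ with the weights $\theta^i_{xy}w_{xy}$. These are at most $w_{xy}$, so $L_{V_i}+q_i\succeq0$.
\end{proof}

\begin{remark}
The rounding rule is the $\arg\max$ step of the rearrangement algorithm in \cite{OWO14}, applied once and to different scores. For $k=2$, reading a set off the signs of a minimum-norm point is an idea from submodular minimization that goes back to Fujishige \cite{Fuj80}.
\end{remark}

\subsection{A semi-supervised version}\label{sec:semi}
Suppose that some labels are known in advance, and that each part should be well connected to its own labelled vertices.

\begin{cor}\label{cor:seed}
Let $Z_1,\dots,Z_k\subset V$ be disjoint, let $U=V\setminus\bigcup_iZ_i$, and let $t_i>0$ satisfy $\lambda(U)\ge\sum_it_i$. Then there is a partition with $Z_i\subset V_i$ such that $\E_{V_i}(f)\ge t_i\|f\|^2_{V_i}$ for every $f$ vanishing on $Z_i$.
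\end{cor}
\begin{proof}
Apply Theorem \ref{thm:split} to the graph induced on $U$, with $q_i(x)=\sum_{z\in Z_i}w_{xz}-t_im_x$. Then add $Z_i$ to the $i$-th part.
\end{proof}

The hypothesis cannot be weakened to $\lambda(U)\ge\theta\sum_it_i$ with $\theta<1$. To see this, let $U$ be one vertex of unit mass, joined to each $Z_i$ with total weight $\theta t_i$.

\section{Cores and a descent algorithm}\label{sec:cores}
In this section we construct sets that can play the role of the labelled vertices, and we prove Theorem \ref{thm:main}. Multiplying the weights and the $t_i$ by a common factor, we assume throughout that
\[
CT=24,\qquad\text{so that}\qquad \N_V(24)\le N .
\]
Let $A=N/k\ge1$ be the average budget.

We first define the number of modes to which a set is entitled. Let $\nu(S)$ be the number of eigenvalues less than $24$ of the form
\[
\mathcal D_S(f)=\E_S(f)+2\sum_{x\in S}\sum_{y\notin S}w_{xy}f_x^2
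\]
relative to $\|\cdot\|_S^2$. For disjoint $S$ and $S'$ we have $\mathcal D_{S\cup S'}\le\mathcal D_S+\mathcal D_{S'}$, because $(f_x-f_y)^2\le2f_x^2+2f_y^2$. Therefore
\begin{equation}\label{eq:super}
\nu(S)+\nu(S')\le\nu(S\cup S'),\qquad \nu(V)\le N .
\end{equation}
In particular, $\nu$ is monotone under inclusion. For $z\ge0$ put
\[
\gamma(z)=9+(1+z)^{-1/2}+(1+z/A)^{-1/2},\qquad \Delta(z)=\gamma(z/2)-\gamma(z).
\]
The function $\gamma$ is decreasing and takes values in $[9,11]$. For $z\ge1$ we have $(1+z/2)^{-1/2}-(1+z)^{-1/2}\ge(\sqrt{4/3}-1)(2z)^{-1/2}\ge\frac1{10}z^{-1/2}$. Hence
\begin{equation}\label{eq:Delta}
\Delta(z)\ge\tfrac1{10}z^{-1/2}\quad(z\ge1),\qquad\qquad \Delta(z)\ge\tfrac1{10}(z/A)^{-1/2}\quad(z\ge A).
\end{equation}

A \emph{state} consists of a partition of $V$ into a distinguished set $U$, possibly empty, and any number of nonempty sets called \emph{cores}, together with \emph{heights} $h\colon V\to[0,1]$ that are positive on the cores. We call $U$ and the cores the \emph{classes}. Let $\ell_{xy}=|h_x-h_y|$ if $x$ and $y$ lie in the same class, and $\ell_{xy}=h_x+h_y$ otherwise. The energy of the state is
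\begin{equation}\label{eq:Phi}
\Phi=\sum_{\{x,y\}}w_{xy}\ell_{xy}^2\ -\ 4\sum_{x\in U}m_xh_x\ +\sum_{K\text{ core}}\ \sum_{x\in K}m_x\bigl(4h_x-\gamma(\nu(K))\,h_x^2\bigr).
\end{equation}
The first term is the Dirichlet energy of a map into a star with one ray for each class, as in the theory of segregated phases \cite{CTV05,CL07}. We call the other two terms the \emph{potential}. Through $\gamma$, the potential rewards cores with small $\nu$.

For a vertex $x$ in the class $S$, put
\[
\sigma_x=\sum_{y\notin S}w_{xy}(h_x+h_y),\qquad R_x=(L_Sh)_x+\sigma_x .
\]
Changing $h_x$ by $\varepsilon$ changes the first term of $\Phi$ by $2\varepsilon R_x+\varepsilon^2d_x$. Also, if $f$ is defined on a class $S$ and $hf$ is extended by zero, then \eqref{eq:gs} and $0\le h\le1$ give
\begin{equation}\label{eq:hf}
\E_V(hf)\le\E_S(f)+\sum_{x\in S}h_xR_xf_x^2 .
\end{equation}

Let $\delta=10^{-25}$. We call a state \emph{stable} if it satisfies the following conditions.
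\begin{enumerate}
\item[(S1)] $R_x\le m_x(11h_x-1)$ at every vertex of every core.
\item[(S2)] $R_x\ge m_x$ at every $x\in U$ with $h_x<1$.
\item[(S3)] $\lambda(U)\ge10^{-4}$.
\item[(S4)] $\mu_2(K)\ge10^{-10}\Delta(\nu(K))^2$ for every core $K$.
\item[(S5)] $\N_K(\delta)\le\nu(K)/8$ for every core $K$ with $\nu(K)\ge2^{16}$.
\end{enumerate}
Condition (S5) is what makes the final constant independent of $N$.

\begin{algorithm}[t]
\caption{\label{alg}A descent and rounding algorithm for \eqref{eq:goal}.}
\begin{algorithmic}
\STATE{\bfseries Input:} A graph and parameters $a_i,t_i$ as in Theorem \ref{thm:main}, scaled so that $CT=24$.
\STATE Start from $U=V$ and $h=0$.
\WHILE{the state is not stable}
\STATE Find the first of (S1)--(S5) that fails, and make the move given in \S\ref{sec:moves}.
\ENDWHILE
\STATE Assign labels to the cores as in \S\ref{sec:assemble}.
\STATE Assign labels to $U$ by solving \eqref{eq:qp} for the potentials \eqref{eq:qi} and rounding.
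\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:descent}
Every move of Algorithm \ref{alg} strictly decreases $\Phi$. The loop reaches a stable state after
$O\bigl(n\,\frac{m(V)}{m_{\min}}\,(\sqrt n+\max_xd_x/m_x)\bigr)$ moves.
\end{theorem}

We need three lemmas before we can describe the moves.

\subsection{Three estimates}\label{sec:lemmas}
The first lemma shows that a core satisfying (S1) controls its own boundary, and that cutting it out creates no excess slow modes.

\begin{lemma}\label{lem:core}
Let $K$ be a core on which (S1) holds, and let $f\colon K\to\R$. Then:
\begin{enumerate}
\item[(a)] $\sum_{x\in K}\sigma_xf_x^2\le2\E_K(f)+22\|f\|_K^2$;
\item[(b)] if $\E_K(f)\le\frac18\|f\|_K^2$, then $\|hf\|_K^2\ge10^{-3}\|f\|_K^2$;
\item[(c)] $1\le\N_K(10^{-3})\le\nu(K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\varphi=2-h$ takes values in $[1,2]$, and (S1) says that $L_K\varphi\ge\sigma+m-11mh$. By \eqref{eq:hardy},
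\[
\sum_{x\in K}(\sigma_x+m_x)f_x^2\le2\E_K(f)+22\sum_{x\in K}m_xh_xf_x^2 .
\]
This gives (a). Since $22h\le\frac12+242h^2$, it also gives $\frac12\|f\|_K^2\le2\E_K(f)+242\|hf\|_K^2$, which implies (b).

For (c), suppose that $\E_K(f)<10^{-3}\|f\|_K^2$. By (b), $\E_K(f)<\|hf\|_K^2$. Then \eqref{eq:hf} and (S1) give
\[
\mathcal D_K(hf)\le2\E_V(hf)\le2\E_K(f)+22\|hf\|_K^2<24\|hf\|_K^2 .
\]
Multiplication by $h$ is injective on $K$, so $\N_K(10^{-3})\le\nu(K)$. The constant function gives $\N_K(10^{-3})\ge1$.
\end{proof}

The second lemma turns a function of small energy into a cut with a thin transition layer. It is a truncation argument in the style of Maz'ya \cite{Maz11}.

\begin{lemma}\label{lem:sweep}
Let $f,b\colon S\to[0,\infty)$ with $f\ne0$, and let $0<B\le1$. Assume that
\[
\sum_{x\in S}b_xm_xf_x^2\ge B\|f\|_S^2\qquad\text{and}\qquad\E_S(f)\le10^{-4}B^2\|f\|_S^2 .
\]
Then there is $g\colon S\to[-1,1]$, equal to $-1$ wherever $f=0$, such that
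\[
\Psi(g):=\E_S(g)+11\,m(\{|g|<1\})-\sum_{x:\,g_x=1}b_xm_x\ \le\ -\tfrac14Bm_{\min}.
\]
\end{lemma}
\begin{proof}
Put $\varepsilon=B/100$ and $z_j=(1+\varepsilon)^j$. Let $j$ run over the integers with $z_j<\max f$, and set $\omega_j=z_{j+1}^2-z_j^2\le3\varepsilon z_j^2$. Let $G_j$ equal $-1$ on $[0,z_j]$, equal $1$ on $[z_{j+1},\infty)$, and be affine in between. Put $g_j=G_j\circ f$.

The slope of $G_j$ is $2/(\varepsilon z_j)$, and the intervals $[z_j,z_{j+1}]$ have disjoint interiors. So for $s,s'\in[0,\max f]$,
\[
\sum_j\omega_j\bigl(G_j(s)-G_j(s')\bigr)^2\le\frac{12}{\varepsilon}(s-s')^2,\qquad
\sum_{j:\,|G_j(s)|<1}\omega_j\le3\varepsilon s^2,\qquad
\sum_{j:\,G_j(s)=1}\omega_j\ge\frac{s^2}{(1+\varepsilon)^2}.
\]
The second sum has at most one term, and the third telescopes. It follows that
\[
\sum_j\omega_j\Psi(g_j)\le(0.12+0.33-0.98)\,B\|f\|_S^2\le-\tfrac12B\|f\|_S^2 .
\]
On the other hand, $\sum_j\omega_j\le2\max f^2\le2\|f\|_S^2/m_{\min}$. There are at most $2|S|+1$ distinct functions $g_j$, and the best of them has the required property.
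\end{proof}

The third lemma says that if the eigenvalue count grows slowly over a fixed range of energies, then a constant fraction of the low modes can be localized at constant cost. A statement of this kind appears in \cite{LOT14}, with a range that grows as the square of the logarithm of the count. We use the embedding and the cutoffs of that paper. To remove the logarithm, we apply the local-to-global correlation argument of Barak, Raghavendra and Steurer \cite{BRS11} to a tensor power of the embedding.

\begin{lemma}\label{lem:local}
Let $K\subset V$ be nonempty, let $t>0$, and put $p=\N_K(t)$. If $\N_K(200t)\le8p$, then there are at least $2^{-12}p$ nonzero functions $f\colon K\to[0,\infty)$ with pairwise disjoint supports and $\E_K(f)\le2^{26}t\|f\|_K^2$.
\end{lemma}
\begin{proof}
Let $\psi_1,\psi_2,\dots$ be orthonormal Neumann eigenfunctions of $K$, in order, with $\psi_1$ constant. Put $F_x=(\psi_1(x),\dots,\psi_p(x))\ne0$ and
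\[
u_x=F_x/|F_x|,\qquad \pi_x=m_x|F_x|^2,\qquad c_{xy}=\langle u_x,u_y\rangle .
\]
Then $\pi(K)=p$ and $\sum_{\{x,y\}\subset K}w_{xy}|F_x-F_y|^2\le tp$. Orthonormality also gives
\begin{equation}\label{eq:iso}
\sum_{y\in K}\pi_yc_{xy}^2=1\qquad\text{for every }x\in K.
\end{equation}
We use the pseudometric $\varrho(x,y)=\min_\pm|u_x\pm u_y|$, for which $\varrho^2=2-2|c|$, and we write $\mathcal B(x,s)$ for its closed balls. By \eqref{eq:iso}, $\pi(\mathcal B(x,1))\le4$.

We first show that many small balls are heavy. Let $H_x=|F_x|\,u_x^{\otimes100}$. Then
\[
|H_x-H_y|^2=(|F_x|-|F_y|)^2+2|F_x||F_y|(1-c_{xy}^{100})\le100\,|F_x-F_y|^2 ,
\]
since $1-c^{100}\le100(1-c)$ on $[-1,1]$. The operator $(Pf)_x=\sum_ym_y\langle H_x,H_y\rangle f_y$ is positive semidefinite on $\ell^2(K,m)$. Its diagonal entries $P_{jj}$ in the basis $(\psi_j)$ satisfy
\[
\sum_jP_{jj}=p,\qquad\sum_j\mu_j(K)P_{jj}=\sum_{\{x,y\}\subset K}w_{xy}|H_x-H_y|^2\le100tp .
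\]
So the entries with $\mu_j(K)<200t$ sum to at least $p/2$. There are at most $8p$ of them, and Cauchy--Schwarz gives
\[
\sum_{x,y\in K}\pi_x\pi_yc_{xy}^{200}=\operatorname{tr}P^2\ge\frac{(p/2)^2}{8p}=\frac p{32}.
\]
If $\varrho(x,y)>\frac14$, then $|c_{xy}|<\frac{31}{32}$, so $c_{xy}^{200}\le c_{xy}^2/64$. By \eqref{eq:iso}, such pairs contribute at most $p/64$. Hence $\sum_x\pi_x\,\pi(\mathcal B(x,\frac14))\ge p/64$. The set
\[
X=\{x\in K\colon \pi(\mathcal B(x,\tfrac14))\ge\tfrac1{128}\}
\]
therefore satisfies $p/64\le p/128+4\pi(X)$, that is, $\pi(X)\ge2^{-9}p$.

Choose a maximal family $z_1,\dots,z_M\in X$ with mutual distances at least $1$. The balls $\mathcal B(z_j,1)$ cover $X$, so $M\ge2^{-11}p$. Put
\[
f_j(x)=|F_x|\,\bigl(1-2\varrho(x,z_j)\bigr)_+ .
\]
These functions have disjoint supports, and $\|f_j\|_K^2\ge\frac14\cdot\frac1{128}=2^{-9}$. Since $\min(|F_x|,|F_y|)\,|u_x-u_y|\le|F_x-F_y|$, we have $|f_j(x)-f_j(y)|\le3|F_x-F_y|$. Each edge meets at most two supports, so $\sum_j\E_K(f_j)\le18tp$. Thus at least $M/2$ of the functions satisfy
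\[
\E_K(f_j)\le36tp/M\le36\cdot2^{20}\,t\|f_j\|_K^2\le2^{26}t\|f_j\|_K^2 .\qedhere
\]
\end{proof}

\subsection{The moves}\label{sec:moves}
Failures of (S4) and (S5) are both repaired by cutting a core in two.

\begin{lemma}\label{lem:cut}
Let $K$ be a core on which (S1) holds, and let $0<\Gamma\le2$. Let $f\colon K\to[0,\infty)$ be nonzero, with support $S$ and $\E_K(f)\le10^{-10}\Gamma^2\|f\|_K^2$. Suppose that either
\begin{enumerate}
\item[(i)] $\gamma(\nu(S))\ge\gamma(\nu(K))+\Gamma$, or
\item[(ii)] $\|h\|_S^2\le\|h\|_{K\setminus S}^2$ and $\Gamma=\Delta(\nu(K))$.
\end{enumerate}
Then the state can be changed on $K$ so that $\Phi$ decreases by at least $\Gamma m_{\min}/4000$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:core}(b), Lemma \ref{lem:sweep} applies on $K$ with $b=\Gamma h^2$ and $B=\Gamma/1000$. Let $g$ be the function it gives. Replace $K$ by the cores $K_+=\{g>0\}\subset S$ and $K_-=\{g<0\}$, move $\{g=0\}$ to $U$, and replace $h$ by $\min(h,|g|)$ on $K$.

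Edges leaving $K$ do not get longer. An edge $\{x,y\}$ inside $K$ has new length at most $\max(\ell_{xy},|g_x-g_y|)$ if $g_xg_y>0$, and at most $|g_x|+|g_y|=|g_x-g_y|$ otherwise. So the first term of $\Phi$ increases by at most $\E_K(g)$.

Put $\Gamma_\pm=\gamma(\nu(K_\pm))-\gamma(\nu(K))\ge0$. At a vertex with $|g_x|<1$ the potential increases by at most $11m_x$, since the height does not increase. At a vertex with $g_x=\pm1$ it decreases by $\Gamma_\pm m_xh_x^2$.

In case (i), $\Gamma_+\ge\Gamma$. In case (ii), \eqref{eq:super} shows that $\nu(K_+)$ or $\nu(K_-)$ is at most $\nu(K)/2$, so $\Gamma_+\ge\Gamma$ or $\Gamma_-\ge\Gamma$. In that case we also have
\[
\|h\|^2_{\{g=-1\}}\ge\|h\|^2_{K\setminus S}\ge\|h\|^2_S\ge\|h\|^2_{\{g=1\}} .
\]
So in both cases the decrease on $\{|g|=1\}$ is at least $\Gamma\|h\|^2_{\{g=1\}}$. The total change in $\Phi$ is therefore at most $\Psi(g)\le-\Gamma m_{\min}/4000$.
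\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:descent}]
Let $\eta=1/(1+\max_xd_x/m_x)$. We give the move for each condition, assuming that the earlier conditions hold.

\emph{(S1) fails at $x$.} Lower $h_x$ by $\varepsilon=\min(\eta,h_x)$. The change in $\Phi$ is at most
\[
-2\varepsilon R_x+\varepsilon^2d_x+\varepsilon m_x(22h_x-4)<\varepsilon m_x(2+1-4)=-\varepsilon m_x .
\]
If the height becomes zero, move $x$ to $U$, and discard its core if that core is now empty. This changes no length and can only increase $\gamma(\nu(K))$, so it does not increase $\Phi$.

\emph{(S2) fails at $x$.} Raise $h_x$ by $\varepsilon=\min(\eta,1-h_x)$. The change is $2\varepsilon R_x+\varepsilon^2d_x-4\varepsilon m_x<-\varepsilon m_x$.

\emph{(S3) fails.} Let $f\ge0$ be a Dirichlet ground state of $U$. Apply Lemma \ref{lem:sweep} on $V$ with $b=1$ and $B=1$; the resulting $g$ equals $-1$ off $U$. Make $\{g>0\}$ a new core with heights $g$, and replace $h$ by $\min(h,-g)$ elsewhere.

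An edge with an end in the new core has new length at most $|g_x-g_y|$. Any other edge has new length at most $\max(\ell_{xy},|g_x-g_y|)$. The potential is unchanged where $g=-1$. It increases by at most $8m_x$ where $|g_x|<1$, and it changes by at most $(4-9+4)m_x=-m_x$ where $g_x=1$. So $\Phi$ changes by at most $\Psi(g)\le-m_{\min}/4$.

\emph{(S4) fails for $K$.} Put $\Gamma=\Delta(\nu(K))$. Let $\psi$ be an eigenfunction for $\mu_2(K)$ orthogonal to the constants, and let $c$ be a median of $\psi$ for the weights $m_xh_x^2$. The functions $f_\pm=(\psi-c)_\pm$ satisfy
\[
\E_K(f_+)+\E_K(f_-)\le\E_K(\psi)<10^{-10}\Gamma^2\|\psi\|_K^2\le10^{-10}\Gamma^2\bigl(\|f_+\|_K^2+\|f_-\|_K^2\bigr).
\]
So Lemma \ref{lem:cut}(ii) applies to one of them. By Lemma \ref{lem:core}(c), $1\le\nu(K)\le n$, and \eqref{eq:Delta} gives $\Gamma\ge1/(10\sqrt n)$.

\emph{(S5) fails for $K$.} By Lemma \ref{lem:core}(c), $\N_K(200\delta)\le\nu(K)<8\N_K(\delta)$. Lemma \ref{lem:local} then gives more than $2^{-15}\nu(K)$ disjointly supported functions with Rayleigh quotient at most $2^{26}\delta$. By \eqref{eq:super}, one of them has a support $S$ with $\nu(S)\le2^{15}$. Since $\nu(K)\ge2^{16}$,
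\[
\gamma(\nu(S))-\gamma(\nu(K))\ge\Delta(2^{16})\ge\Gamma:=1/2560 .
\]
As $2^{26}\delta\le10^{-10}\Gamma^2$, Lemma \ref{lem:cut}(i) applies. Again $\Gamma\ge1/(10\sqrt n)$, because $n\ge2^{16}$.

It remains to count the moves. Call a move of the first two kinds \emph{short} if $\varepsilon<\eta$. Every other move decreases $\Phi$ by at least $m_{\min}\min\{\eta,1/(40000\sqrt n)\}$. Initially $\Phi=0$, and always $\Phi\ge-7m(V)$. This bounds the number of moves that are not short. A short move either sends a vertex to $U$ or brings a vertex of $U$ to height $1$, and neither change is undone by another short move. So at most $2n$ short moves occur in a row.
\end{proof}

\subsection{From cores to a partition}\label{sec:assemble}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a stable state, which exists by Theorem \ref{thm:descent}.

\emph{Step 1: labelling the cores.} Call a core \emph{large} if $\nu(K)\ge4A$. By (S4) and \eqref{eq:Delta}, a large core has $\mu_2(K)\ge10^{-12}A/\nu(K)$. Hence
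\begin{equation}\label{eq:large}
\N_K\bigl(\delta A/\nu(K)\bigr)=1\qquad\text{for every large core }K.
\end{equation}
In the same way, a core with $\nu(K)<2^{16}$ has $\mu_2(K)\ge10^{-12}2^{-16}\ge\delta$. Together with (S5), this shows that every core satisfies
\begin{equation}\label{eq:dich}
\N_K(\delta)=1\qquad\text{or}\qquad\N_K(\delta)\le\nu(K)/8 .
\end{equation}
Define the \emph{load} of a core to be $1$ if it is large, and $\N_K(\delta)$ otherwise. Each load is at most $\nu(K)$, so by \eqref{eq:super} the total load is at most $N$. We assign labels to the cores in three rounds, so that label $i$ receives total load at most $a_i$.

Put $\alpha_i=t_i/T+1/k$, so that $\sum_i\alpha_i=2$. At least $k/2$ labels have $\alpha_i\le3/k$, and there are at most $k/4$ large cores. In the first round, give the large cores distinct labels of this kind. This respects the budgets because $a_i\ge1$.

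In the second round, place the cores of load greater than $1$, one at a time. By \eqref{eq:dich}, each has load at most $\nu(K)/8<A/2$. Throughout this round the load already placed is at most $k/4+N/8\le3N/8$. So some label has unused budget at least $5A/8$, and the next core fits there.

In the third round, place the remaining cores. They have load $1$, the budgets are integers, and the total load is at most $N$, so they fit.

Let $W_i$ be the union of the cores with label $i$. Put $\beta_i=\nu(K)/A$ if label $i$ has a large core $K$, and $\beta_i=1$ otherwise. Then $\beta_i\ge1$, and
\begin{equation}\label{eq:ab}
\sum_i\alpha_i\beta_i\le2+\frac3k\cdot\frac NA=5 .
\end{equation}
By \eqref{eq:large}, the numbers $\N_K(\delta/\beta_i)$ of the cores with label $i$ sum to at most $a_i$. So there are at most $a_i$ linear conditions on $f$ under which
\begin{equation}\label{eq:Wi}
\|f\|_{W_i}^2\le(\beta_i/\delta)\,\E_{W_i}(f).
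\end{equation}

\emph{Step 2: an inequality on $U$.} For $f\colon U\to\R$ let $Q(f)=\E_U(f)+\sum_{x\in U}\sigma_xf_x^2$. We claim that
\begin{equation}\label{eq:U}
Q(f)\ge\kappa\|f\|_U^2,\qquad\text{where }\kappa=10^{-5}.
\end{equation}
We have $R\ge0$ on $U$: this follows from (S2) where $h<1$, and from the definition of $R$ where $h=1$. The function $\varphi=1+h$ takes values in $[1,2]$ and satisfies $L_U\varphi+\sigma\varphi\ge R$. So \eqref{eq:hardy} gives $\sum_{x\in U}R_xf_x^2\le2Q(f)$. By (S2), the vertices with $h<1$ therefore contribute at most $2Q(f)$ to $\|f\|_U^2$. By (S3) and \eqref{eq:hf}, the vertices with $h=1$ contribute at most
\[
\|hf\|_U^2\le10^4\,\E_V(hf)\le3\cdot10^4\,Q(f).
\]
This proves \eqref{eq:U}.

\emph{Step 3: labelling $U$.} For $y\in U$ put
\begin{equation}\label{eq:qi}
q_i(y)=\sum_{x\in W_i}w_{xy}(h_x+h_y)-\frac\kappa5\,\alpha_i\beta_i\,m_y .
\end{equation}
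By \eqref{eq:ab} and \eqref{eq:U}, $L_U+\sum_iq_i\succeq0$. Theorem \ref{thm:split} gives a partition $U=\amalg_iU_i$ with $L_{U_i}+q_i\succeq0$. Set $V_i=W_i\cup U_i$.

Let $f\colon V_i\to\R$ satisfy the linear conditions from Step 1. We use $f_y^2\le2f_x^2+2(f_x-f_y)^2$ and $h_x+h_y\le2$, then Lemma \ref{lem:core}(a), and then \eqref{eq:Wi}:
\begin{align*}
\frac\kappa5\,\alpha_i\beta_i\|f\|_{U_i}^2
&\le\E_{U_i}(f)+\sum_{y\in U_i}\sum_{x\in W_i}w_{xy}(h_x+h_y)f_y^2\\
&\le\E_{U_i}(f)+4\sum_{y\in U_i}\sum_{x\in W_i}w_{xy}(f_x-f_y)^2+2\sum_{x\in W_i}\sigma_xf_x^2\\
&\le4\E_{V_i}(f)+44\|f\|_{W_i}^2\ \le\ \frac{48\beta_i}{\delta}\,\E_{V_i}(f).
\end{align*}
The factor $\beta_i$ cancels. Adding \eqref{eq:Wi}, and using $\beta_i\le5/\alpha_i$ from \eqref{eq:ab}, we obtain
\[
\|f\|_{V_i}^2\le\frac{250}{\kappa\delta\alpha_i}\,\E_{V_i}(f)
\]
on a subspace of codimension at most $a_i$. Since $\alpha_i\ge t_i/T=Ct_i/24$,
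\[
\mu_{a_i+1}(V_i)\ge\frac{\kappa\delta C}{6000}\,t_i\ge t_i\qquad\text{for }C=10^{34}.
\]

Finally, if $W_i=\emptyset$ then $q_i<0$, and testing $L_{U_i}+q_i\succeq0$ on constants shows that $U_i=\emptyset$. So every nonempty part contains a core $K$. Since $\nu(K)\ge1$, we get $\lambda(V_i)\le\lambda(K)<24=CT$.
\end{proof}

\begin{remark}
Each move can be found with polynomially many eigendecompositions and elementary operations on real numbers. In exact arithmetic, Algorithm \ref{alg} therefore uses one convex quadratic program and a number of such operations that is polynomial in $n$, $k$, $m(V)/m_{\min}$ and $\max_xd_x/(m_xT)$.
\end{remark}

\section{Examples}\label{sec:ex}
In this section we show that the hypotheses of our two partition theorems are of the right form, and we describe what happens when the spectrum has a gap.

\subsection{Heavy vertices with many connectors}
The following construction elaborates the star of cliques in \cite[Example 1.10]{OT14}.

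\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Take an independent set $Z$ of $N$ vertices, and attach $M$ leaves to each of them by edges of weight $T$. For every ordered partition $\mathcal P=(Z_1,\dots,Z_k)$ of $Z$ with $|Z_i|=a_i$, add a \emph{connector} $v_{\mathcal P}$, joined to each vertex of $Z_i$ with weight $\theta t_i/a_i$. The complement of $Z$ is an independent set with degrees at least $\theta T$. Considering the functions that vanish on $Z$ gives $\mu_{N+1}(V)\ge\theta T$.

Let $D$ be the largest total weight from a vertex of $Z$ to the connectors. Choose $M>N$ so large that $\varepsilon=D/(M-N)<(1-\theta)\min_it_i$.

Suppose that a partition satisfies \eqref{eq:goal}. A leaf separated from its neighbour contributes a zero eigenvalue, so at most $N$ leaves are separated. For $z\in Z$, let $\chi_z$ be the indicator of $z$ and of its leaves in the same part. On the span of $\{\chi_z\colon z\in Z\cap V_i\}$ we have $\E_{V_i}(f)\le\varepsilon\|f\|_{V_i}^2$. Thus $|Z\cap V_i|\le a_i$ for all $i$, and equality must hold.

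Let $\mathcal P=(Z\cap V_1,\dots,Z\cap V_k)$, and let $V_i$ be the part containing $v_{\mathcal P}$. The indicator of $v_{\mathcal P}$ has energy $\theta t_i$ in $V_i$, and it is orthogonal to the $\chi_z$. Adjoin it to the span above. By the triangle inequality for $\E_{V_i}^{1/2}$ and Cauchy--Schwarz, the Rayleigh quotient is at most $\varepsilon+\theta t_i<t_i$ on this space of dimension $a_i+1$. This contradicts \eqref{eq:goal}.
\end{proof}

\subsection{The four-cycle}
One might hope that Theorem \ref{thm:split} extends verbatim to operators with negative eigenvalues. It does not. Take the cycle $x,y,x',y'$ with unit weights. Let $q_2=\frac14$ at $x,x'$ and $q_2=-\frac34$ at $y,y'$, and put $q_1=-2-q_2$. Then $L_V+q_1+q_2$ is minus the adjacency matrix, which has exactly one negative eigenvalue.

If $L_{V_2}+q_2\succeq0$, testing on constants shows that $y,y'\in V_1$. If $V_1=V$, then $L_{V_1}+q_1$ is negative definite on the functions supported in $\{x,x'\}$. Otherwise it is negative definite on those supported in $\{y,y'\}$. In both cases it has two negative eigenvalues.

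\subsection{Graphs with a spectral gap}
When $\mu_N(V)$ lies well below the thresholds, the budgets are met exactly and the parts are well separated.

\begin{prop}\label{prop:gap}
Let $m=d$ and $0<t\le2$. Suppose that a partition satisfies $\mu_{a_i+1}(V_i)\ge t$ for all $i$, and that $\mu_N(V)\le t/2$. Then $\N_{V_i}(t)=a_i$ for all $i$, so no part is empty, and
\[
\frac1{m(V_i)}\sum_{x\in V_i}\sum_{y\notin V_i}w_{xy}\le\frac{16\,\mu_N(V)}t .
\]
\end{prop}
\begin{proof}
Let $Y$ be the span of the first $N$ eigenfunctions of $V$. Let $\Pi$ be the orthogonal projection onto the span of the Neumann eigenfunctions of the parts with eigenvalue less than $t$; its rank is at most $N$. For $f\in Y$,
\[
\|f-\Pi f\|_V^2\le\E_V(f)/t\le\tfrac12\|f\|_V^2 .
\]
So $\Pi$ is injective on $Y$. Hence it has rank $N$ and maps $Y$ onto its range, which proves the first claim.

Choose $f\in Y$ with $\Pi f=\chi_{V_i}$, so that $\|f\|_V^2\le2m(V_i)$. Since $\E_V\le2\|\cdot\|_V^2$ when $m=d$,
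\[
\E_V(\chi_{V_i})\le2\E_V(f)+4\|f-\Pi f\|_V^2\le\frac8t\,\E_V(f)\le\frac{16\,\mu_N(V)}t\,m(V_i).\qedhere
\]
\end{proof}

Thus, if $m=d$, $N<n$ and $\mu_{N+1}(V)>2Ck\,\mu_N(V)$, the $N$ slow modes can be divided among $k$ nonempty parts in any prescribed positive numbers, with outer conductance $O\bigl(k\,\mu_N(V)/\mu_{N+1}(V)\bigr)$. For two parts, a sufficiently large constant ratio is enough, whatever the value of $N$.

\section{Discussion and further directions}\label{sec:disc}
We have determined, up to an absolute constant, how large one eigenvalue of a graph must be to guarantee a partition with a prescribed Neumann eigenvalue bound in each part. The indices add and the thresholds add. With labelled vertices in place of slow modes, Corollary \ref{cor:seed} gives the exact constant.

Several questions remain. We do not know whether Theorem \ref{thm:main} holds with $C=1$; the four-cycle rules out only the version with arbitrary potentials. We also do not know whether the parts can always be taken nonempty when $n\ge k$. The algorithm is not practical with the present constants, and its running time depends on ratios of weights rather than on their logarithms.

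Finally, there is the geometric problem. The factor $k$ in \eqref{eq:converse} is forced by vertices that are tied to all $k$ parts but must join only one. On a manifold such a region could be divided among the parts, and it would be interesting to find the correct loss in that setting.

\end{document}
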